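# Iteration methods with identical coefficient maps for sectorial nonlinear complex systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ICCRI method of Xiao and Zhang solves the complex symmetric linear system $(W+iT)x=b$ with a convergence factor of at most $1/2$ per two solves with one matrix. We remove the assumption of linearity. Let $W$ and $T$ be gradients of convex functions with strictly convex sum, and let them be sectorial with half-angles $\gamma_1,\gamma_2$. If $\Gamma=\gamma_1+\gamma_2<\pi/2$, then two iterations that invert only one real combination of $W$ and $T$ converge from every starting vector. The Bregman distance to the solution decays geometrically, with a factor depending only on the angles. No Lipschitz or strong convexity constant is needed. One of the iterations reduces this distance by a factor $\varepsilon$ in $O(\sec\Gamma\,\log(e/\varepsilon))$ exact solves. This order is optimal for $\pi/4\le\Gamma<\pi/2$ among deterministic methods that use evaluations and such solves, and for $\Gamma\ge\pi/2$ the system may have no solution. In the linear case the other iteration lowers the factor $1/2$ to $(\sqrt2-1)^2\approx0.172$, which equals the best value known to us.

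*2020 Mathematics Subject Classification.* 65H10, 65F10, 47H05.

*Keywords.* Complex symmetric systems, ICCRI method, sectorial map, Bregman distance, global convergence.

## 1. Motivation and construction of the new methods

The subject of this paper is the system

$$W(x)+iT(x)=b,\qquad x,b\in\mathbb C^n, \tag{1}$$

in which the maps $W,T:\mathbb C^n\to\mathbb C^n$ may both be nonlinear. Such systems come from time-harmonic models with amplitude-dependent stiffness or damping, and from equations of Ginzburg–Landau type.

Suppose first that $W$ and $T$ are real symmetric matrices, with $W$ positive definite and $T$ positive semi-definite. The PMHSS method [1] and the CRI method [2] reduce (1) to real positive definite systems. Xiao and Zhang [3] arranged for both half-steps to use the same matrix. Their ICCRI method is

$$\begin{cases}(\alpha W+T)x^{(k+\frac12)}=(1-\alpha i)Tx^{(k)}+\alpha b,\\ (\alpha W+T)x^{(k+1)}=(\alpha+i)Wx^{(k+\frac12)}-ib.\end{cases} \tag{2}$$

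Let $\lambda_{max}$ be the largest eigenvalue of $W^{-1}T$. By [3, Theorem 2.1 and Proposition 2.2], the spectral radius of (2) is at most $1/2$ for $\alpha=1$. If $\lambda_{max}<1$, it equals $\lambda_{max}/(1+\lambda_{max}^2)$ for $\alpha=1/\lambda_{max}$. The smallest uniform factor that we know for the linear problem is $(\sqrt2-1)^2$ per two solves with real right-hand sides. It is reached by the PGSOR method [4] and by accelerated real block methods [5, 6].

These bounds are independent of the size and conditioning of the problem. Their proofs diagonalize $W$ and $T$ simultaneously, so they do not extend to nonlinear maps. Nonlinear systems have been treated by combining splittings with Picard or Newton iterations [7, 8, 9], which gives local or semilocal convergence. The classical global linear rates for monotone splitting methods [10] depend on Lipschitz and strong monotonicity constants. For the $p$-Laplacian with $p\ne2$, these constants do not both exist. Our aim is a global bound that is as uniform as the linear one.

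Write $\langle u,v\rangle=v^Hu$ and $(u,v)=\operatorname{Re}\langle u,v\rangle$. Gradients refer to the real inner product $(\cdot,\cdot)$. For $0\le\gamma<\pi/2$, let $\mathcal S(\gamma)$ be the set of maps $F=\nabla f$ such that $f:\mathbb C^n\to\mathbb R$ is convex and differentiable and

$$|\operatorname{Im}\langle F(x)-F(y),x-y\rangle|\le\tan\gamma\,\operatorname{Re}\langle F(x)-F(y),x-y\rangle\quad\text{for all }x,y. \tag{3}$$

Sector conditions of this kind are familiar from the Ginzburg–Landau equation [11]. Symmetric positive semi-definite matrices belong to $\mathcal S(0)$, and nonlinear examples are given in Section 4. For (1) we assume

$$W=\nabla f_1\in\mathcal S(\gamma_1),\qquad T=\nabla f_2\in\mathcal S(\gamma_2),\qquad f_1+f_2\ \text{strictly convex}, \tag{4}$$

and we put $\Gamma=\gamma_1+\gamma_2$.

It is convenient to treat the more general system

$$A(x):=\sum_{j=1}^Je^{i\theta_j}F_j(x)=c \tag{5}$$

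under the assumption

$$F_j=\nabla f_j\in\mathcal S(\gamma_j),\qquad |\theta_j|+\gamma_j<\frac\pi2,\qquad \sum_jf_j\ \text{strictly convex}. \tag{6}$$

If $\delta:=\pi/2-\Gamma>0$, then (1) multiplied by $e^{i\theta_1}$ has this form, with

$$F_1=W,\qquad F_2=T,\qquad \theta_1=-\gamma_2-\frac\delta2,\qquad \theta_2=\gamma_1+\frac\delta2. \tag{7}$$

Given weights $a_j>0$, define

$$\varphi_j=a_jf_j,\qquad \varphi=\sum_j\varphi_j,\qquad B=\nabla\varphi=\sum_ja_jF_j .$$

The map $B$ takes the place of $\alpha W+T$. A *solve* finds $x$ with $B(x)=r$, that is, it minimizes the convex function $\varphi(x)-(r,x)$. Both methods below invert only $B$. The first uses a partial reflection, and the second an extragradient step.

**The ICR iteration method.** Let $\gamma=\max_j\gamma_j$ and

$$\mu=e^{-\pi\tan\gamma},\qquad \zeta_j=\frac{a_j-e^{i\theta_j}}{a_j+\mu e^{i\theta_j}}.$$

Take any $x^{(0)}$, set $s_j^{(0)}=(a_j-e^{i\theta_j})F_j(x^{(0)})$, and compute for $k\ge0$

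$$\begin{cases}B(x^{(k+1)})=c+\sum_js_j^{(k)},\\ s_j^{(k+1)}=\zeta_j\big[(1+\mu)a_jF_j(x^{(k+1)})-\mu s_j^{(k)}\big],\quad j=1,\dots,J.\end{cases} \tag{8}$$

**The ICE iteration method.** Take any $x^{(0)}$ and a parameter $\sigma>0$, and compute for $k\ge0$

$$\begin{cases}B(x^{(k+\frac12)})=B(x^{(k)})-A(x^{(k)})+c,\\ B(x^{(k+1)})=B(x^{(k+\frac12)})+\dfrac{A(x^{(k)})-A(x^{(k+\frac12)})}{1+\sigma}.\end{cases} \tag{9}$$

For linear maps and $\mu=1$, scheme (8) is a reflection iteration of Peaceman–Rachford and Eyre–Milton type [10, 12]. Scheme (9) is the mirror-prox method [13] in the strongly monotone form of Cohen, Sidford and Tian [14], whose analysis assumes a relative Lipschitz condition.

Our main tool is Lemma 2.1, which shows that (3) alone controls Bregman distances under multiplication by complex numbers. It makes the reflection usable for nonlinear maps, and it supplies the hypothesis of [14]. The lemma is related in spirit to Kovalev's theorem that $\delta$-monotone maps are quasisymmetric [15]. To our knowledge, the resulting nonlinear convergence bounds are new.

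Section 2 proves these bounds. Section 3 compares them with the ICCRI method and with arbitrary methods. Section 4 gives examples, and Section 5 concludes.

## 2. Convergence properties and choice of the parameters

For a convex differentiable function $f$ with gradient $F$, define

$$D_f(x,u)=f(x)-f(u)-(F(u),x-u),\qquad f_u(h)=D_f(u+h,u),$$

$$f_u^*(y)=\sup_h\{(y,h)-f_u(h)\}\in[0,\infty].$$

The functions $f_u$ and $f_u^*$ are convex and vanish at $0$. With $\Delta=F(x)-F(u)$, the definitions give

$$D_f(x,u)+D_f(u,x)=(\Delta,x-u),\qquad f_u(x-u+h)=D_f(x,u)+(\Delta,h)+f_x(h). \tag{10}$$

Inserting (10) into the supremum, we obtain for every $d\in\mathbb C^n$

$$f_u^*\big(F(x)-F(u)+d\big)=D_f(u,x)+(d,x-u)+f_x^*(d). \tag{11}$$

In particular, $f_u^*(F(x)-F(u))=D_f(u,x)$.

For $\zeta\in\mathbb C$, with $\arg\zeta\in(-\pi,\pi]$, put

$$|\zeta|_\gamma=|\zeta|\,e^{|\arg\zeta|\tan\gamma},\qquad |0|_\gamma=0 .$$

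This quantity is submultiplicative. Writing $\tau=\tan\gamma$, we also put

$$\nu(\gamma)=\max\Big\{1,\ \frac{2}{1+e^{2\pi\tau/3}-e^{-\pi\tau}}\Big\}.$$

The function $\nu$ is continuous and nonincreasing, and $\nu(0)=2$.

**Lemma 2.1.** *Let $F=\nabla f\in\mathcal S(\gamma)$ and $0<|\zeta|_\gamma\le1$. Then for all $u,h,y\in\mathbb C^n$,*

$$f_u(\zeta h)\le f_u(h),\qquad f_u^*(\zeta y)\le|\zeta|_\gamma^{\nu(\gamma)}f_u^*(y). \tag{12}$$

*Proof.* Write $\zeta=r\zeta_0$, where $r=|\zeta|_\gamma$, $\zeta_0=e^{-\tau|\vartheta|+i\vartheta}$ and $\vartheta=\arg\zeta$. Consider the spiral $h(t)=e^{t(-\tau\pm i)}h$, and let $Q=\langle F(u+h(t))-F(u),h(t)\rangle$. By (3),

$$\frac{d}{dt}f_u(h(t))=-\tau\operatorname{Re}Q\pm\operatorname{Im}Q\le0 .$$

Hence $f_u(\zeta_0h)\le f_u(h)$, and the same holds for $\bar\zeta_0$. Convexity gives $f_u(rh)\le f_u(h)$, so the first inequality in (12) follows. Moreover,

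$$f_u^*(\zeta_0y)=\sup_h\{(y,\bar\zeta_0h)-f_u(h)\}\le\sup_h\{(y,\bar\zeta_0h)-f_u(\bar\zeta_0h)\}=f_u^*(y).$$

It remains to prove $f_u^*(ry)\le r^\nu f_u^*(y)$ for $\nu=\nu(\gamma)$. If $\nu=1$, this is convexity. If $\nu>1$, then

$$\nu=\frac1{1-\chi},\qquad \chi:=\frac{1+e^{-\pi\tau}-e^{2\pi\tau/3}}2\in\Big(0,\frac{e^{-\pi\tau}}2\Big].$$

Choose $z\in\mathbb C$ with $\operatorname{Re}z=\chi$ and $|z|=e^{-\pi\tau/2}$. Then $|\arg z|<\pi/2$ and $|1-z|=e^{\pi\tau/3}$. In the triangle $0,1,z$, the angle at $1$ is opposite a shortest side, so $|\arg(1-z)|\le\pi/3$. Therefore

$$|z|_\gamma\le1,\qquad |(1-z)^{-1}|_\gamma\le1 .$$

Let $x=u+h$ and $\Delta=F(x)-F(u)$. By (10) and two applications of the first inequality in (12),

$$\begin{aligned}f_u(h)\ge f_u(zh)&=f_u(h)+(\Delta,(z-1)h)+f_x((z-1)h)\\ &\ge f_u(h)+(\Delta,(z-1)h)+f_x(-h).\end{aligned}$$

The same holds for $\bar z$, and averaging gives $f_x(-h)\le(1-\chi)(\Delta,h)$. Since $f_x(-h)=(\Delta,h)-f_u(h)$, we conclude that

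$$\chi\,(\nabla f_u(h),h)\le f_u(h)\quad\text{for all }h.$$

Thus $t^{-1/\chi}f_u(th)$ is nonincreasing in $t>0$. Take $t=r^{\nu-1}\le1$, so that $rt=t^{1/\chi}=r^\nu$. Then

$$f_u^*(ry)=\sup_h\{rt\,(y,h)-f_u(th)\}\le r^\nu\sup_h\{(y,h)-f_u(h)\}=r^\nu f_u^*(y).\qquad\square$$

From now on $\gamma=\max_j\gamma_j$, and

$$m_j=\cos\theta_j-\tan\gamma_j\sin|\theta_j|=\frac{\cos(|\theta_j|+\gamma_j)}{\cos\gamma_j}>0 .$$

Applying (3) to each term of $A$ gives

$$(A(x)-A(y),x-y)\ge\Big(\min_j\frac{m_j}{a_j}\Big)\,(B(x)-B(y),x-y). \tag{13}$$

**Lemma 2.2.** *Under (6), the maps $B$ and $A$ are bijections of $\mathbb C^n$.*

*Proof.* Both maps are injective, by strict convexity and (13).

Let $C$ be the convex set of all $y$ with $\sup_x\{(y,x)-\varphi(x)\}<\infty$. If $y\in\operatorname{int}C$, then $\varphi-(y,\cdot)$ is coercive and has a minimizer, so $y$ is a value of $B$. The function $D_\varphi(\cdot,0)$ is positive on the unit sphere and therefore grows at least linearly. Hence $B(0)\in\operatorname{int}C$.

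We have $B\in\mathcal S(\gamma)$ and $|-\mu|_\gamma=1$. By Lemma 2.1, $B(x)+d\in C$ implies $B(x)-\mu d\in C$. Apply this with $B(x)=y\in\operatorname{int}C$ and with $y+d$ ranging over a neighbourhood of $B(0)$. It follows that

$$B(0)+(1+\mu)(y-B(0))\in\operatorname{int}C .$$

So $\operatorname{int}C$ is invariant under a dilation of ratio $1+\mu$ about one of its points. Therefore $C=\mathbb C^n$, and $B$ is onto.

Since $C=\mathbb C^n$, we have $D_\varphi(x,0)/\|x\|\to\infty$ as $\|x\|\to\infty$. By (10) and (13), also $(A(x),x)/\|x\|\to\infty$. A continuous map with this property is onto, by Brouwer's theorem. □

Thus (8) and (9) are well defined, and (5) has a unique solution $x_*$. We measure the error by

$$V(x)=D_\varphi(x_*,x).$$

For a matrix $B$ this equals $\frac12\|x-x_*\|_B^2$. In general $V$ is continuous, positive for $x\neq x_*$, and nondecreasing along rays from $x_*$. Hence $V(x^{(k)})\to0$ implies $x^{(k)}\to x_*$.

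**Theorem 2.3.** *Assume (6), and let $x^{(0)}\in\mathbb C^n$ be arbitrary.*

*(i) Suppose that the numbers $\omega_j=1-e^{i\theta_j}/a_j$ satisfy $|\omega_j|_{\gamma_j}\le1$. This holds whenever $a_j\ge1/m_j$. Then $\kappa:=\max_j|\zeta_j|_{\gamma_j}<1$, and the ICR iterates satisfy*

$$V(x^{(k+1)})\le\kappa^{\nu(\gamma)k}\,V(x^{(0)}),\qquad k\ge0. \tag{14}$$

*(ii) Let $a_j=e^{|\theta_j|\tan\gamma_j}$ and $\sigma=\min_jm_j/a_j$. Then $1\le a_j\le e$, and the ICE iterates satisfy*

$$V(x^{(k+1)})\le\frac{V(x^{(k)})}{1+\sigma},\qquad k\ge0. \tag{15}$$

*Proof.* (i) We begin with the claims about the parameters. Fix $j$, and assume $\theta_j\ge0$ by conjugation. For $r>-m_j$ let

$$L(r)=\log|1+re^{i\theta_j}|-\tan\gamma_j\,\arg(1+re^{i\theta_j}).$$

Then $L(0)=0$ and

$$L'(r)=\frac{m_j+r}{|1+re^{i\theta_j}|^2}>0 .$$

If $a_j>1/m_j$, then $|\omega_j|_{\gamma_j}=e^{L(-1/a_j)}<1$. The case $a_j=1/m_j$ follows by continuity. Since $\zeta_j=\omega_j/(1+\mu e^{i\theta_j}/a_j)$, we also have

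$$|\zeta_j|_{\gamma_j}\le|\omega_j|_{\gamma_j}\,e^{-L(\mu/a_j)}. \tag{16}$$

Hence $\kappa<1$.

Next, the vectors $x_*$ and $s_j^*=(a_j-e^{i\theta_j})F_j(x_*)$ form a fixed point of (8). Put $w_j^{(k)}=s_j^{(k)}-s_j^*$, and for $w=(w_1,\dots,w_J)$ define

$$\Psi(w)=\sum_j(\varphi_j)^*_{x_*}(w_j).$$

We have $w_j^{(0)}=\omega_ja_j(F_j(x^{(0)})-F_j(x_*))$. So Lemma 2.1 and (11) give $\Psi(w^{(0)})\le V(x^{(0)})$.

Fix $k$, and write

$$x=x^{(k+1)},\qquad y_j=a_j(F_j(x)-F_j(x_*)),\qquad d_j=w_j^{(k)}-y_j .$$

Subtracting the fixed point equations from (8) yields

$$\sum_jd_j=0,\qquad w_j^{(k+1)}=\zeta_j(y_j-\mu d_j).$$

Apply (11) to each $\varphi_j$ and sum over $j$. The terms $(d_j,x-x_*)$ cancel, so for real $t$

$$\Psi(y+td)=V(x)+\sum_j(\varphi_j)_x^*(td_j).$$

Since $|-\mu|_{\gamma_j}\le1$, Lemma 2.1 at the base point $x$ shows that the value at $t=-\mu$ is at most the value at $t=1$. Therefore

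$$V(x^{(k+1)})\le\Psi(y-\mu d)\le\Psi(w^{(k)}). \tag{17}$$

Lemma 2.1 at the base point $x_*$ now gives

$$\Psi(w^{(k+1)})\le\kappa^{\nu(\gamma)}\,\Psi(y-\mu d)\le\kappa^{\nu(\gamma)}\,\Psi(w^{(k)}).$$

Together with (17), this proves (14).

(ii) We have $|\theta_j|\tan\gamma_j\le(\pi/2-\gamma_j)\tan\gamma_j\le1$, so $1\le a_j\le e$. Write $x,y,x'$ for $x^{(k)},x^{(k+\frac12)},x^{(k+1)}$, and let

$$d=A(x)-A(y)=\sum_j\frac{e^{i\theta_j}}{a_j}\;a_j\big(F_j(x)-F_j(y)\big).$$

The weights are chosen so that $|e^{i\theta_j}/a_j|_{\gamma_j}=1$. A supremum of a sum is at most the sum of the suprema. Hence Lemma 2.1 and (11) give

$$\varphi_y^*(d)\le\sum_j(\varphi_j)_y^*\big(a_j(F_j(x)-F_j(y))\big)=D_\varphi(y,x). \tag{18}$$

This is the relative Lipschitz condition of [14], and the remaining step follows their argument.

By (9), $B(x)=B(y)+A(x)-c$ and $B(x')=B(y)+d/(1+\sigma)$. Thus (11) yields

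$$\begin{aligned}V(x)&=V(y)+(A(x)-c,\,y-x_*)+D_\varphi(y,x),\\ V(x')&=V(y)+\frac{(d,\,y-x_*)}{1+\sigma}+\varphi_y^*\Big(\frac d{1+\sigma}\Big).\end{aligned}$$

By convexity and (18), the last term is at most $D_\varphi(y,x)/(1+\sigma)$. Consequently

$$(1+\sigma)V(x')-V(x)\le\sigma V(y)-(A(y)-A(x_*),\,y-x_*).$$

The right-hand side is nonpositive by (13) and (10). □

We now return to (1). There we use the error measure

$$E(x)=D_{f_1+f_2}(x_*,x),$$

which does not depend on the method.

**Proposition 2.4.** *Assume (4) and $\Gamma<\pi/2$. Then (1) has a unique solution for every $b$, and the following hold for every $x^{(0)}$.*

*(i) With the angles (7) and the parameters of Theorem 2.3(ii), the ICE iterates satisfy*

$$E(x^{(k)})\le e\Big(1+\frac{\cos\Gamma}{2e}\Big)^{-k}E(x^{(0)}).$$

*Hence, for $0<\varepsilon<1$, the error $E$ is reduced by the factor $\varepsilon$ after at most $13\sec\Gamma\,\log(e/\varepsilon)+2$ solves.*

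*(ii) If $\tan\gamma\le0.22$, the ICR method may be run with $\theta_2=-\theta_1=\pi/4$ and $B=W+T$. Then $E(x^{(k+1)})\le q^kE(x^{(0)})$, where $q<1$ depends only on $\gamma_1,\gamma_2$, and*

$$q=(\sqrt2-1)^2+O(\gamma)\quad\text{as }\gamma\to0 .$$

*Proof.* Unique solvability is Lemma 2.2.

(i) For the angles (7) we have $m_j\ge\sin(\delta/2)\ge\frac12\cos\Gamma$, so $\sigma\ge\cos\Gamma/(2e)$. The first claim follows from (15) and $E\le V\le eE$. Each iteration takes two solves, and

$$\log(1+\sigma)\ge\frac{\sigma}{1+\sigma}\ge\frac{\cos\Gamma}{2e+1}>\frac{\cos\Gamma}{6.5}.$$

This gives the count.

(ii) With $a_1=a_2=1$ we have $|\omega_j|_{\gamma_j}\le2\sin(\pi/8)\,e^{(3\pi/8)\tan\gamma}<1$. So (14) holds with $V=E$ and $q=\kappa^{\nu(\gamma)}$. Finally, $\mu=1-O(\gamma)$, $\kappa=\tan(\pi/8)+O(\gamma)$ and $\nu(\gamma)=2-O(\gamma)$. □

**Remark 2.5.** Nonlinear solves are rarely exact, but their errors do not accumulate in (8). Suppose that $\max_j|\omega_j|_{\gamma_j}\le\kappa_0$ with $0<\kappa_0<1$. Let a residual $r^{(k)}$ be added to the right-hand side of the first equation in (8), and assume $\varphi_{x_*}^*\big(2r^{(k)}/(1-\kappa_0)\big)\le\varepsilon$ for all $k$. Then

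$$V(x^{(k)})\le\kappa_0^k\,V(x^{(0)})+\varepsilon .$$

To see this, recall that the conjugate of a sum of finite convex functions is the infimal convolution of the conjugates, with the infimum attained [16, Theorem 16.4]. So $r^{(k)}=\sum_j\varrho_j^{(k)}$ with $\Psi\big(2\varrho^{(k)}/(1-\kappa_0)\big)\le\varepsilon$. Put $\tilde w^{(k)}=w^{(k)}+\varrho^{(k)}$ and $d=\tilde w^{(k)}-y$. Then (17) holds for $\tilde w^{(k)}$, and

$$\tilde w_j^{(k+1)}=\zeta_j(y_j-\mu d_j)+\mu\zeta_j\varrho_j^{(k)}+\varrho_j^{(k+1)}.$$

Use convexity with the weights $\kappa_0,\frac{1-\kappa_0}2,\frac{1-\kappa_0}2$, together with (16) and Lemma 2.1. This gives

$$\Psi(\tilde w^{(k+1)})\le\kappa_0\Psi(\tilde w^{(k)})+(1-\kappa_0)\varepsilon .$$

In the same way $\Psi(\tilde w^{(0)})\le\kappa_0V(x^{(0)})+(1-\kappa_0)\varepsilon$, and the claim follows by induction.

## 3. Comparison with the ICCRI method and with arbitrary methods

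We first specialize Theorem 2.3 to the setting of [3].

**Corollary 3.1.** *Let $W$ and $T$ be real symmetric matrices, with $W$ positive definite and $T\ne0$ positive semi-definite. Let $0\le\beta_1<\beta_2\le\pi/2$ satisfy $\arctan\lambda\in[\beta_1,\beta_2]$ for all eigenvalues $\lambda$ of $W^{-1}T$. Put $\Theta=\beta_2-\beta_1$ and $\alpha=\cot\frac{\beta_1+\beta_2}2$. Then the ICR method can be run with $B$ a positive multiple of $\alpha W+T$, so that*

$$\|x^{(k+1)}-x_*\|_B\le\tan^k(\Theta/4)\,\|x^{(0)}-x_*\|_B .$$

*For $[\beta_1,\beta_2]=[0,\pi/2]$, the factor per two solves is $(\sqrt2-1)^2<\frac12$. If $\lambda_{max}<1$ and $[\beta_1,\beta_2]=[0,\arctan\lambda_{max}]$, it is*

$$\tan^2\frac\Theta4\le\frac{\lambda_{max}^2}{16}<\frac{\lambda_{max}}{1+\lambda_{max}^2}.$$

*Proof.* The matrices

$$F_1=\frac{W\sin\beta_2-T\cos\beta_2}{\sin\Theta},\qquad F_2=\frac{T\cos\beta_1-W\sin\beta_1}{\sin\Theta}$$

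are positive semi-definite and satisfy $W+iT=e^{i\beta_1}F_1+e^{i\beta_2}F_2$. Their sum is a positive multiple of $\alpha W+T$. Multiplying (1) by $e^{-i(\beta_1+\beta_2)/2}$ gives (5) with $\theta_2=-\theta_1=\Theta/2$ and $\gamma=0$.

For $a_j=1$ we have $|\omega_j|=2\sin(\Theta/4)<1$, $\mu=1$ and $\zeta_j=-i\tan(\theta_j/2)$. Now apply (14) with $\nu(0)=2$. The last claim follows from $\tan(\Theta/4)\le\frac14\tan\Theta$. □

**Remark 3.2.** Corollary 3.1 improves both bounds of [3, Proposition 2.2]. It does not improve on PGSOR. When $\beta_1,\beta_2$ correspond to the extreme eigenvalues, $\tan^2(\Theta/4)$ is the optimal factor of [4, Theorem 2.4], which is obtained there with two real right-hand sides.

A different start gives ICR the same number of real solves. The numbers $(1+\zeta_j)^{-1}$, $j=1,2$, are linearly independent over $\mathbb R$. So $c=\sum_jv_j/(1+\zeta_j)$ with real vectors $v_j$, and we take $s_j^{(0)}=-v_j/(1+\zeta_j)$. Then $x^{(1)}=0$ and $s_j^{(1)}-s_j^{(0)}=v_j$. Since each $\zeta_j$ is imaginary, induction gives $s_j^{(k+1)}-s_j^{(k)}\in i^k\mathbb R^n$. Each increment of $x$ therefore needs one real solve.

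The asymptotic factor remains at most $\tan(\Theta/4)$. Indeed, the error map contracts the norm $\Psi^{1/2}$ by this factor on the invariant subspace $\operatorname{range}F_1\times\operatorname{range}F_2$, and it acts as $\operatorname{diag}(-\zeta_1,-\zeta_2)$ on the quotient.

We next show that the condition $\Gamma<\pi/2$ and the growth of the cost near $\pi/2$ are unavoidable. A *call* returns a triple $(x,W(x),T(x))$. The method either prescribes $x$, or it prescribes $r\in\mathbb C^n$ and $a,a'\ge0$, not both zero, and $x$ solves $aW(x)+a'T(x)=r$. A *deterministic method* knows $n,b,\gamma_1,\gamma_2$. It chooses each call, and its output, as an arbitrary function of the earlier answers. In particular, it may change the coefficient map at every step.

The following observation will be used twice. Let $H$ be real-linear and symmetric for $(\cdot,\cdot)$, with eigenvalues in $[\eta(1-\sin\gamma),\eta(1+\sin\gamma)]$ for some $\eta>0$. Then

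$$\big|\langle Hh,h\rangle-\eta\|h\|^2\big|\le\eta\sin\gamma\,\|h\|^2,\quad\text{so}\quad|\operatorname{Im}\langle Hh,h\rangle|\le\tan\gamma\operatorname{Re}\langle Hh,h\rangle. \tag{19}$$

**Theorem 3.3.** *Let $\gamma_1,\gamma_2\in[0,\pi/2)$.*

*(i) If $\Gamma\ge\pi/2$, then some system (1) satisfying (4) has no solution.*

*(ii) Let $0<\Gamma<\pi/2$ and $k\ge0$, and let $n$ be large enough in terms of $\Gamma$ and $k$. For every deterministic method with $k$ calls there is a system satisfying (4) on which its output $\hat x$ obeys*

$$E(\hat x)\ge\tfrac12\tan^{2k+2}(\Gamma/2)\,E(0)>0 .$$

*Consequently, guaranteeing $E(\hat x)\le\varepsilon E(0)$ in all dimensions requires at least $\frac12\tan\Gamma\,\log\frac1{2\varepsilon}-1$ calls.*

*Proof.* The classes $\mathcal S(\gamma)$ increase with $\gamma$, so we may assume $0<\Gamma\le\pi/2$. Put $\rho=\tan(\Gamma/2)$. The vectors $(1,\rho)^T$ and $(1,-\rho)^T$ enclose the angle $\Gamma$. Let $\xi\in\mathbb R^2$ be the unit vector between them at angle $\gamma_1$ from the first and $\gamma_2$ from the second.

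For $\tau=\pm\tan\gamma_j$, the matrix

$$\begin{bmatrix}1&\tau\\ \tau&1+2\tau^2\end{bmatrix}$$

has eigenvalues $\sec^2\gamma_j\,(1\pm\sin\gamma_j)$ and turns the first basis vector through the angle $\pm\gamma_j$. After a rotation and a scaling, we obtain symmetric matrices $P_1,P_2$ with eigenvalues $\eta_j(1\pm\sin\gamma_j)$, $\eta_j>0$, such that

$$P_1\xi=(1,\rho)^T,\qquad P_2\xi=(1,-\rho)^T .$$

Index the coordinates of $\mathbb C^N$ modulo $N$, and let $\pi_lx=(\operatorname{Im}x_l,\operatorname{Re}x_{l+1})^T$. The map $x\mapsto(\pi_lx)_l$ is a real isometry onto $(\mathbb R^2)^N$. Define

$$f_j(x)=\frac12\sum_{l=0}^{N-1}(\pi_lx)^TP_j\,\pi_lx,\qquad j=1,2.$$

By (19), assumption (4) holds. The $l$-th component of $W(x)+iT(x)$ is

$$\big[(P_1\pi_{l-1}x)_2-(P_2\pi_lx)_1\big]+i\big[(P_1\pi_lx)_1+(P_2\pi_{l-1}x)_2\big].$$

Define $x_*$ by $\pi_lx_*=\rho^l\xi$ for $0\le l\le N-1$. All components with $l\ne0$ vanish, and

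$$W(x_*)+iT(x_*)=(1-\rho^N)(i-1)\,\mathbf e_0 , \tag{20}$$

where $\mathbf e_0$ is the coordinate vector with index $0$.

(i) For $\Gamma=\pi/2$ we have $\rho=1$. By (20), the real-linear map $W+iT$ is singular, so it is not onto.

(ii) We use the resisting oracle technique of Nemirovsky and Yudin [17]. Let $n=N+k+1$ with $N>2k+2$. For $U\in\mathbb C^{n\times N}$ with orthonormal columns $u_l$, consider the potentials

$$f_j(U^Hx)+\frac{\eta_j}2\|(I-UU^H)x\|^2,\qquad j=1,2,$$

and the right-hand side $b=(1-\rho^N)(i-1)u_0$. This system satisfies (4), and its solution is $Ux_*$.

Let $|l|$ denote the cyclic distance from $l$ to $0$. Let $v$ be the vector submitted in a call, and suppose that $v\perp u_l$ whenever $|l|\ge t$. The maps $W$, $T$ and $(aW+a'T)^{-1}$ act separately on the blocks $\pi_lU^Hx$, and as scalars on the orthogonal complement of the columns. So the answer depends on $U$ only through the columns with $|l|\le t$.

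Fix $u_0$. After the method submits its $t$-th vector $v_t$, choose $u_t$ and $u_{-t}$ orthonormal, and orthogonal to the earlier columns and to $v_1,\dots,v_t$. After it outputs $\hat x$, choose the remaining columns in the same way, orthogonal also to $\hat x$. The dimension $n$ allows these choices, and all answers agree with the final $U$.

By construction, $\pi_lU^H\hat x=0$ for $k+1\le l\le N-k-2$. Therefore

$$\frac{E(\hat x)}{E(0)}\ge\frac{\sum_{l=k+1}^{N-k-2}\rho^{2l}}{\sum_{l=0}^{N-1}\rho^{2l}} .$$

The right-hand side tends to $\rho^{2k+2}$ as $N\to\infty$, which proves the first claim. The second follows from

$$\log\frac1\rho=\int_\Gamma^{\pi/2}\frac{dt}{\sin t}\le\cot\Gamma .\qquad\square$$

**Corollary 3.4.** *Let $\pi/4\le\Gamma<\pi/2$ and $0<\varepsilon\le10^{-2}$. The least number of calls with which a deterministic method guarantees $E(\hat x)\le\varepsilon E(0)$ on all systems (4) lies between two absolute positive multiples of $\tan\Gamma\,\log(1/\varepsilon)$. The ICE method attains this order.*

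*Proof.* The ICE method needs one call per solve and one evaluation at $x^{(0)}=0$. Combine Proposition 2.4(i) with Theorem 3.3(ii), using $1\le\tan\Gamma\le\sec\Gamma\le\sqrt2\tan\Gamma$. □

## 4. Examples

The numbers in this section are values of the proved bounds. No computer experiments are reported.

**Example 4.1.** Let $\psi\in C^1[0,\infty)\cap C^2(0,\infty)$ satisfy $\psi'(0)=0$ and

$$\psi'(r)>0,\qquad \frac1K\le\frac{r\psi''(r)}{\psi'(r)}\le K\qquad(r>0).$$

At $z\ne0$, the real Hessian of $z\mapsto\psi(\|z\|)$ on $\mathbb C^d$ has the eigenvalues $\psi''(\|z\|)$ and $\psi'(\|z\|)/\|z\|$. It therefore satisfies (19) with

$$\sin\gamma=\frac{K-1}{K+1}.$$

Integration along segments that avoid $0$, followed by a limit, shows that the gradient lies in $\mathcal S(\gamma)$. This property is preserved when potentials are added, multiplied by positive numbers, or composed with complex affine maps. So all discrete energies $\sum_l\psi_l(\|L_lx\|)$ with a common $K$ are covered, whatever the matrices $L_l$. For $\psi(r)=r^p/p$ with $1<p<\infty$ we recover the known angle $\sin\gamma=|1-2/p|$; see [11].

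**Example 4.2.** A nonlinear version of the Helmholtz problem in [3, Example 4.1] is

$$-\operatorname{div}(|\nabla u|^{p-2}\nabla u)+\sigma_1u+i\sigma_2|u|^{q-2}u=g,\qquad \sigma_1\ge0,\quad\sigma_2>0 .$$

With discrete gradients $L_l$, it leads to (1) with

$$f_1(x)=\frac1p\sum_l\|L_lx\|^p+\frac{\sigma_1}2\|x\|^2,\qquad f_2(x)=\frac{\sigma_2}q\sum_l|x_l|^q .$$

By Example 4.1, the condition $\Gamma<\pi/2$ becomes

$$\Big(1-\frac2p\Big)^2+\Big(1-\frac2q\Big)^2<1 .$$

It holds for every $q\in(1,\infty)$ if $p=2$, and for every $p\in(1,\infty)$ if $q=2$. For $p=q$ it holds when $4-2\sqrt2<p<4+2\sqrt2$.

Table 1 lists bounds from (15). They hold for every mesh, all admissible $\sigma_1,\sigma_2$, every right-hand side and every starting vector.

*Table 1: Guaranteed reduction of $V$ per ICE iteration in Example 4.2.*

| $(p,q)$ | $\theta_1$ | $\theta_2$ | upper bound for $1/(1+\sigma)$ |
|---|---|---|---|
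| $(2,3)$ | $-57^\circ$ | $33^\circ$ | $0.66$ |
| $(2,4)$ | $-62^\circ$ | $28^\circ$ | $0.69$ |
| $(10,2)$ | $-19^\circ$ | $71^\circ$ | $0.76$ |
| $(4,4)$ | $-45^\circ$ | $45^\circ$ | $0.85$ |

## 5. Conclusions

Uniform convergence with a single coefficient map, which Xiao and Zhang proved for matrices, extends to nonlinear sectorial gradient maps whose half-angles sum to less than $\pi/2$. This range cannot be enlarged. The ICE method uses the optimal order of solves among deterministic methods for $\pi/4\le\Gamma<\pi/2$. The ICR method improves the ICCRI bounds in the linear case, where it matches PGSOR, and its factor tends to the linear value as the angles tend to zero.

Our estimates count convex minimizations and do not include the cost of carrying them out. We have not determined the exact optimal convergence factor for $\Gamma>0$.
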